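# Near-Optimal Locally Metric-Private Matching for Every Public Point Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider matching $n$ private points to $n$ public points at minimum total Euclidean distance, when each individual sends a single $\varepsilon$-metric-private report. The best previous bound on the expected excess cost is $O(n\sqrt{m\log(2n)}/\varepsilon)$, where $m$ is the affine dimension of the public points. We determine the optimal excess cost for every public point set and every $\varepsilon$, up to a factor polylogarithmic in $n$. It is governed by how well the public set, seen from each of its points, is approximated by low-dimensional flats. The private points are unrestricted. Our guarantee recovers the previous bound and is often polynomially smaller. For public diameter $\Delta$, it replaces $m$ by $\min\{m,\varepsilon\Delta\}$. For public sets of intrinsic dimension at most two, it is $n/\varepsilon$ up to logarithmic factors, whatever the affine dimension.

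## 1 Introduction

Many allocation problems pair sensitive records with public ones, such as workers with announced tasks or confidential samples with a reference dataset. Local metric privacy lets each individual randomize their own record so that nearby records are hard to distinguish (Chatzikokolakis et al., 2013). An untrusted server then computes the assignment from these reports. We ask how much this must add to the total distance.

*Matching Under Metric Privacy* (Anonymous, 2026, Theorem 5) gives the best guarantee that we know. It combines a noisy projection onto the public affine span with a noisy distance to one public point, and has expected excess cost
$$O\big(n\sqrt{m\log(2n)}/\varepsilon\big).\tag{1}$$
With a trusted server, the worst-case rate in $\mathbb R^d$ is $\Theta(n\min\{d,\log n\}/\varepsilon)$ (Hu et al., 2026). That work leaves the high-dimensional local rate open.

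Affine dimension says little about a point set. A regular simplex and a sample from a curve can both have $m=n-1$. Since the public set is known before any report is sent, the natural benchmark is the best protocol *for that set*. We match this benchmark up to logarithmic factors.

Two ideas underlie the result. First, an individual needs accuracy only in the directions in which public points are seen from a nearby public point. These directions can be divided into blocks, with less noise in the blocks that matter most. Second, directions that admit no low-dimensional approximation force a loss. An adversary can hide each individual's decisive displacement among decoys shared with the other individuals, and a single report cannot be informative about all of them.

Our contributions are the following.

- We define a geometric quantity $\Psi(Q,\varepsilon)$ and prove that, for every public set $Q$, the optimal worst-case excess cost satisfies
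$$\frac{\Psi(Q,\varepsilon)}{\log^{13/2}(2n)}\ \lesssim\ \mathcal R^*(Q,\varepsilon)\ \lesssim\ \Psi(Q,\varepsilon)\log^2(2n).$$
The gap does not depend on the dimension, the privacy rate, or the distances within $Q$.
- We derive explicit improvements of (1) in terms of diameter and intrinsic dimension. Two public sets with the same size, diameter, and affine dimension can have optimal costs $\widetilde\Theta(n^{3/2}/\varepsilon)$ and $\widetilde\Theta(n/\varepsilon)$.

Appendix E discusses earlier work and the origins of the techniques.

## 2 Problem Setup and Preliminaries

**Matching and privacy.** The public points $Q=(q_i)_{i=1}^n$ and private points $R=(r_j)_{j=1}^n$ lie in $\mathbb R^d$, with $n\ge2$ and repetitions allowed. All norms are Euclidean unless marked otherwise. Put
$$C_{ij}=\|q_i-r_j\|,\qquad u(\sigma)=\sum_iC_{i,\sigma(i)},\qquad \mathrm{OPT}=\min_{\sigma\in S_n}u(\sigma).$$
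A randomizer $K$ is *private at rate $\varepsilon$* if
$$\Pr[K(x)\in A]\le e^{\varepsilon\|x-x'\|}\Pr[K(x')\in A]$$
for all $x,x'\in\mathbb R^d$ and measurable $A$. In a *local protocol*, the individuals independently send reports $K_j(r_j)$, each private at rate $\varepsilon$. The server computes a possibly random permutation $\widehat\sigma$ from them. The randomizers and the server may depend arbitrarily on $Q$. This is the model of (1). Define
$$\mathcal R^*(Q,\varepsilon)=\inf_{\text{local protocols}}\ \sup_{R\in(\mathbb R^d)^n}\big(\mathbb E[u(\widehat\sigma)]-\mathrm{OPT}\big).$$

We write $L=\log(2n)$, $m$ for the affine dimension of $Q$, and $\Delta$ for its diameter. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $P_W$ is the orthogonal projection onto $W$.

**Noise and selection.** *Laplace noise of rate $\lambda$* on a Euclidean space has density proportional to $e^{-\lambda\|z\|}$. Adding it to a 1-Lipschitz function of $x$ is private at rate $\lambda$.

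Given $N$ candidates with 1-Lipschitz scores $f_c(x)$, the *exponential mechanism of rate $\lambda$* picks $c$ with probability proportional to $e^{-\lambda f_c(x)/2}$ (McSherry & Talwar, 2007). It is private at rate $\lambda$. Its score exceeds the minimum by more than $t$ with probability at most $Ne^{-\lambda t/2}$. Rates add under adaptive composition.

### 2.1 Tangent Flats

Assign to each public point $q_a$ a *flat*, or affine subspace, $F_a\ni q_a$ of dimension at most $k$. For integers $k\ge1$, define
$$\Gamma_k=\min_{(F_a)_{a\in[n]}}\ \sum_{i=1}^n\ \max_{a\in[n]}\ \frac{\operatorname{dist}(q_i,F_a)}{k+\varepsilon\|q_i-q_a\|}.\tag{2}$$
The minimum exists by compactness, and $\Gamma_k=0$ for $k\ge m$. For a chord $q_i-q_a$ longer than $k/\varepsilon$, the ratio is about $1/\varepsilon$ times the sine of its angle with $F_a$. Shorter chords are discounted.

Fix a geometric median $o$ of $Q$, that is, a minimizer of $x\mapsto\sum_i\|q_i-x\|$. Set
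$$\Lambda=\sum_{i=1}^n\min\{1/\varepsilon,\|q_i-o\|\},\qquad \Psi(Q,\varepsilon)=\Lambda+\max_{k\ge1}\sqrt k\,\Gamma_k.\tag{3}$$
Note that $\Lambda\le n/\varepsilon$. Call an index $i$ *near* if $\|q_i-o\|\le1/\varepsilon$ and *far* otherwise. There are at most $\varepsilon\Lambda$ far indices.

Multiplying all points by $\varepsilon$ changes the privacy rate to one and multiplies $\mathcal R^*$, $\Lambda$, and $\Gamma_k$ by $\varepsilon$. **The algorithm and all proofs therefore take $\varepsilon=1$.**

## 3 Tangent-Based Private Matching

### 3.1 Tangent Representation

Let $\mathcal K$ be the set of powers of two that are at least $L$, with least element $k_0<2L$. For $k\in\mathcal K$, fix flats $F_{a,k}$ attaining (2). Given an *anchor* $a\in[n]$, put
$$p_i=q_i-q_a,\qquad W_k=\sum_{k'\in\mathcal K,\ k'\le k}(F_{a,k'}-q_a),\qquad H_k=W_{2k}\cap W_k^\perp .$$
Both $W_k$ and $H_k$ have dimension at most $2k$. For every cutoff $\bar k\in\mathcal K$ there is an orthogonal decomposition
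$$\mathbb R^d=W_{k_0}\oplus\bigoplus_{k\in\mathcal K,\ k<\bar k}H_k\ \oplus\ W_{\bar k}^\perp .\tag{4}$$
Let $\mathcal K_+=\{k\in\mathcal K:\Gamma_k>0\}$. If $k\notin\mathcal K_+$, then $H_k$ is orthogonal to every $p_i$ and needs no report. The other blocks receive the rates
$$\lambda_k=\frac{(\sqrt k\,\Gamma_k)^{1/3}}{8\sqrt\Sigma},\qquad\text{where }\ \Sigma=\sum_{k\in\mathcal K}(\sqrt k\,\Gamma_k)^{2/3}.$$

The last summand in (4) may have very large dimension. There we use a release whose error depends only on the distance to the anchor.

**Lemma 1** (Inner products of a bounded vector). *Given $w_1,\dots,w_n\in\mathbb R^d$ and $r>0$, there is a randomizer $z\mapsto y\in\mathbb R^d$, private at rate $1/8$ on all of $\mathbb R^d$, with the following property. If $\|z\|\le r$, then with probability at least $1-(2n)^{-10}$,*
$$|\langle y-z,w_i\rangle|\le140\sqrt{rL}\,\|w_i\|\qquad\text{for all }i.$$

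The proof is in Appendix A.

**Algorithm 1** Matching with a tangent representation

Each individual $j$, holding $x=r_j$, performs steps 1–5 with independent randomness.

1. Release an anchor $a$ chosen by the exponential mechanism of rate $1/8$ with scores $\|x-q_a\|$. Put $z=x-q_a$.
2. Release $T=\max\{0,\|z\|+\eta\}$, where $\eta$ is Laplace of rate $1/8$. Let $\bar k$ be the least element of $\mathcal K$ with $\bar k\ge T$.
3. Release $Y_0=P_{W_{k_0}}z+Z_0$, with Laplace noise of rate $1/8$ on $W_{k_0}$. For each $k\in\mathcal K_+$ with $k<\bar k$, release $Y_k=P_{H_k}z+Z_k$, with Laplace noise of rate $\lambda_k$ on $H_k$.
4. Release the output $y$ of Lemma 1 on $z$, with radius $81\bar k$ and vectors $P_{W_{\bar k}^\perp}p_i$.
5. Release $V_0=\|x-o\|+\zeta_0$ and $V_i=\|x-q_i\|+\zeta_i$ for $i\in[n]$. The Laplace rate is $1/8$ for $\zeta_0$ and $1/(8n)$ for each other $\zeta_i$.

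The server performs steps 6–7 for each individual $j$, and then step 8.

6. Put $\widehat z=Y_0+\sum_kY_k+P_{W_{\bar k}^\perp}y$ and
$$\widetilde C_{ij}=\sqrt{\max\{0,\ T^2+\|p_i\|^2-2\langle\widehat z,p_i\rangle\}}.$$
7. For near $i$, set $\widehat C_{ij}=V_0$. For far $i$, let $\widehat C_{ij}$ be the point of $[V_i-80nL,\,V_i+80nL]$ closest to $\widetilde C_{ij}$.
8. Return a minimum-cost assignment $\widehat\sigma$ for $\widehat C$.

The coarse distances $V_1,\dots,V_n$ serve only to limit the cost of rare failures.

**Theorem 2** (Tangent representation). *For every $Q$ and $\varepsilon>0$, Algorithm 1 is a local protocol at rate $\varepsilon$. For every $R\in(\mathbb R^d)^n$,*
$$\mathbb E[u(\widehat\sigma)]-\mathrm{OPT}\ \lesssim\ L\Lambda+\sqrt L\,\Big(\sum_{k\in\mathcal K}(\sqrt k\,\Gamma_k)^{2/3}\Big)^{3/2}\ \lesssim\ L^2\,\Psi(Q,\varepsilon).\tag{5}$$

The proof is in Appendix B.

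### 3.2 Optimality for Every Public Set

**Theorem 3** (Lower bound). *For every $Q\in(\mathbb R^d)^n$ and $\varepsilon>0$,*
$$\mathcal R^*(Q,\varepsilon)\gtrsim L^{-13/2}\,\Psi(Q,\varepsilon).$$
*Hence, on every public set, the worst-case expected excess of Algorithm 1 is within a factor $O(L^{17/2})$ of the best possible for a local protocol.*

The proof is in Appendix C. It covers $Q$ by $O(L^2)$ families of cells, chosen so that individuals placed in different cells of one family do not compete. Within a cell, either the directions to the public points lie close to a small subspace, or many of them are well spread. Small subspaces combine into good tangent flats, and well-spread directions yield a hard private input.

## 4 Two Geometries With the Same Affine Dimension

Any choice of flats in (2) gives an upper bound. Two simple choices give the following.

**Corollary 4.** *For every $Q$ and $\varepsilon>0$:*

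*(a)* $\ \mathcal R^*(Q,\varepsilon)\lesssim n\sqrt{\min\{m,\varepsilon\Delta\}\,L}\,/\varepsilon$.

*(b) Let $A\ge1$ and $\kappa\ge2$. Suppose that for all $a\in[n]$, $r>0$, and $\theta\in(0,1]$, the public points within distance $r$ of $q_a$ can be covered by at most $A\theta^{-\kappa}$ balls of radius $\theta r$. Then*
$$\mathcal R^*(Q,\varepsilon)\lesssim \frac{nL^2}{\varepsilon}\,\big(A\log(2+\varepsilon\Delta)\big)^{1/\kappa}\,m^{1/2-1/\kappa}.$$

Part (a) contains (1). In part (b), the affine dimension disappears at $\kappa=2$. Neither part restricts the private points.

Now consider two sets in $\mathbb R^n$, each of diameter $\Delta$ and affine dimension $n-1$. The *simplex* has $q_i=\Delta e_i/\sqrt2$. The *path* has $q_i=\Delta(e_1+\dots+e_i)/\sqrt{n-1}$.

**Proposition 5.** *Let $1\le\varepsilon\Delta\le n^2$ and $b=\min\{n,\varepsilon\Delta\}$. Up to absolute constants, $\varepsilon\mathcal R^*(Q,\varepsilon)$ obeys these bounds.*

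| | Lower bound | Upper bound | Earlier bound (1) |
|---|---|---|---|
| Simplex | $n\sqrt{b/L}$ | $n\sqrt{bL}$ | $n^{3/2}\sqrt L$ |
| Path | $n$ | $nL^{5/2}$ | $n^{3/2}\sqrt L$ |

Both results are proved in Appendix D. On the path, (1) is improved by a factor $\sqrt n/L^2$. On a simplex with $\varepsilon\Delta\ge n$, no local protocol improves it by more than a factor $O(L)$. A polynomial improvement must therefore use more of the public geometry than its dimension.

## 5 Discussion

The cost of local metric privacy in Euclidean matching is determined, up to logarithmic factors, by a flat-approximation problem on the public points. The same flats tell each individual what to report.

Two limitations remain. The logarithmic gap between Theorems 2 and 3 has not been optimized. We also do not claim a polynomial running time, since Lemma 1 samples from exponentially large sets and Algorithm 1 uses optimal flats.

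## A Inner-Product Error Under Perturbation

*Proof of Lemma 1.* Discard zero vectors and normalize the others. Let
$$\mathcal S_\beta=\{v:|\langle v,w_i\rangle|\le\beta\text{ for all }i\}.$$
For $h\ge0$, put
$$r_h=8^{-h}r,\qquad \alpha_h=32\cdot2^{-h}\sqrt{rL},\qquad\beta_h=\sum_{l<h}\alpha_l.$$

**Nets.** Let $\mathcal N_h$ consist of all sums of at most $r_h^2/\alpha_h^2$ vectors $\pm\alpha_hw_i$, including the empty sum. Then
$$\log|\mathcal N_h|\le 2Lr_h^2/\alpha_h^2=16^{-h}r/512.$$
Every $v$ with $\|v\|\le r_h$ lies in $\mathcal N_h+\mathcal S_{\alpha_h}$. Indeed, while $|\langle v,w_i\rangle|>\alpha_h$ for some $i$, subtracting the appropriate $\pm\alpha_hw_i$ lowers $\|v\|^2$ by more than $\alpha_h^2$.

**Mechanism.** Let $H\ge0$ be the least integer with $16^{-H}r<5632L$. Start from $y_0=0$. For $h=0,\dots,H-1$, choose $y_{h+1}\in y_h+\mathcal N_h$ by the exponential mechanism of rate $2^{-h}/16$, giving a candidate $y$ the score $\operatorname{dist}(z,y+\mathcal S_{\beta_{h+1}})$. Output $y_H$. The scores are 1-Lipschitz in $z$ and the rates sum to at most $1/8$, which proves privacy.

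**Accuracy.** Consider the invariant $\operatorname{dist}(z,y_h+\mathcal S_{\beta_h})\le r_h$. It holds at $h=0$. If it holds at $h$, then the covering property gives a candidate of score zero. It then fails at $h+1$ with probability at most
$$|\mathcal N_h|\exp(-2^{-h}r_{h+1}/32)\le\exp(-16^{-h}r/512).$$
Since $5632=11\cdot512$, these probabilities sum over $h<H$ to at most $\sum_{l\ge0}e^{-11L\cdot16^l}\le(2n)^{-10}$.

If the invariant holds at $H$, every error is at most $\beta_H+r_H$. Finally, $\beta_H\le64\sqrt{rL}$ and $r_H\le\sqrt{r\cdot16^{-H}r}\le76\sqrt{rL}$. ∎

**Lemma 6** (Noise in one direction). *Let $Z$ be Laplace noise of rate $\lambda$ on a subspace $H$ of dimension at most $2k$, where $k\ge L$. For each fixed $v$, with probability at least $1-(2n)^{-10}$,*
$$|\langle Z,v\rangle|\lesssim\sqrt{kL}\,\|P_Hv\|/\lambda.$$

*Proof.* Assume $h=\dim H\ge1$. The radius $\|Z\|$ is Gamma distributed, with $\mathbb Ee^{\lambda\|Z\|/2}=2^h$. The direction $\Omega=Z/\|Z\|$ is uniform, so $\Pr[|\langle\Omega,v\rangle|>t\|P_Hv\|]\le2e^{-ht^2/2}$. With the stated probability, therefore,
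$$\lambda\|Z\|\lesssim h+L,\qquad|\langle\Omega,v\rangle|\lesssim\min\{1,\sqrt{L/h}\}\,\|P_Hv\|.$$
Multiply these bounds and use $\sqrt{hL}+L\lesssim\sqrt{kL}$. ∎

## B Proof of the Tangent-Representation Bound

*Proof of Theorem 2.*

**Privacy.** Given $a$ and $T$, all subspaces are fixed. Changing $x$ to $x'$ changes the joint log-density of the released $Y_k$, $k\in\mathcal K_+$, by at most
$$\sum_k\lambda_k\|P_{H_k}(x-x')\|\le\Big(\sum_k\lambda_k^2\Big)^{1/2}\|x-x'\|\le\tfrac18\|x-x'\|,$$
because the blocks are orthogonal. Each of the six other releases $a$, $T$, $Y_0$, $y$, $V_0$, and $(V_i)_{i\in[n]}$ also has rate $1/8$ given the earlier ones. The total rate is at most $7/8$.

**A good event.** Let $\mathcal G$ be the event that the following hold for every individual:

- $\|z\|\le\min_i\|x-q_i\|+176L$ and $|\eta|\le80L$;
- $|\zeta_i|\le80nL$ for all $i\in[n]$;
- the bound of Lemma 6 holds for each noise vector in step 3 and each $p_i$;
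- the bound of Lemma 1 holds in step 4.

When $|\eta|\le80L$, we have $\|z\|\le T+80L\le81\bar k$, so Lemma 1 applies. Step 3 uses at most $2n$ noise vectors. Applying both lemmas conditionally on $(a,T)$, a union bound gives
$$\Pr[\mathcal G^c]\le6n^3(2n)^{-10}\le n^{-6}.$$

**Reconstruction error.** Define the public quantities
$$\gamma_{ik}=\max_a\frac{\operatorname{dist}(q_i,F_{a,k})}{k+\|q_i-q_a\|},\qquad M_i=L+\sqrt L\sum_{k\in\mathcal K_+}\frac{\sqrt k\,\gamma_{ik}}{\lambda_k}.$$
Then $\sum_i\gamma_{ik}=\Gamma_k$. Whichever anchor is selected,
$$\|P_{H_k}p_i\|\le\|P_{W_k^\perp}p_i\|\le\gamma_{ik}(k+\|p_i\|).\tag{6}$$

Fix $i,j$ and assume $\mathcal G$. The anchor bound gives $\|z\|\lesssim C_{ij}+L$. Since $\|p_i\|\le\|z\|+C_{ij}$ and $\bar k\le2\max\{T,L\}$, we get
$$\|z\|+T+\bar k+\|p_i\|\lesssim C_{ij}+L.\tag{7}$$
Split $\langle\widehat z-z,p_i\rangle$ along (4). Lemmas 1 and 6, together with (6), give
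$$|\langle\widehat z-z,p_i\rangle|\lesssim L\|p_i\|+\sum_{k\in\mathcal K_+,\ k\le\bar k}\frac{\sqrt{kL}}{\lambda_k}\,\gamma_{ik}(k+\|p_i\|)\lesssim(C_{ij}+L)M_i.$$
Here the term $k=\bar k$ accounts for step 4, since $\lambda_{\bar k}\le1$. If $\bar k\notin\mathcal K_+$, that step contributes no error, by (6).

By (7), we also have $|T^2-\|z\|^2|\lesssim L(C_{ij}+L)$. As $C_{ij}^2=\|z\|^2+\|p_i\|^2-2\langle z,p_i\rangle$, it follows that
$$|\widetilde C_{ij}^2-C_{ij}^2|\lesssim(C_{ij}+L)M_i.$$
If $C_{ij}\ge L$, divide by $\widetilde C_{ij}+C_{ij}$. Otherwise use $|\widetilde C_{ij}-C_{ij}|^2\le|\widetilde C_{ij}^2-C_{ij}^2|$ and $L\le M_i$. In both cases $|\widetilde C_{ij}-C_{ij}|\lesssim M_i$.

Now let $i$ be far, and write $\zeta_{ij}$ for individual $j$'s noise $\zeta_i$. On $\mathcal G$, the interval in step 7 contains $C_{ij}$, so clipping does not increase the error. On every outcome, $|\widehat C_{ij}-C_{ij}|\le80nL+|\zeta_{ij}|$. The maximum of this bound over $j$ has second moment $O(n^4)$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $O(1/n)$ to the expected maximum error. Hence
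$$\mathbb E\max_j|\widehat C_{ij}-C_{ij}|\lesssim M_i.\tag{8}$$

**Matching error.** Put $E_{ij}=\widehat C_{ij}-C_{ij}-\zeta_{0j}$. Subtracting a constant from a column does not change the optimal assignments, so $\widehat\sigma$ is optimal for $C+E$. Every assignment uses each row once, so
$$u(\widehat\sigma)-\mathrm{OPT}\le2\sum_i\max_j|E_{ij}|.$$
For near $i$, the triangle inequality gives $|E_{ij}|\le\|q_i-o\|$. For far $i$, (8) and $\mathbb E\max_j|\zeta_{0j}|\lesssim L$ give $\mathbb E\max_j|E_{ij}|\lesssim M_i$. At most $\Lambda$ indices are far. Therefore
$$\mathbb E[u(\widehat\sigma)]-\mathrm{OPT}\lesssim L\Lambda+\sqrt L\sum_{k\in\mathcal K_+}\frac{\sqrt k\,\Gamma_k}{\lambda_k}=L\Lambda+8\sqrt L\,\Sigma^{3/2}.$$
The second inequality in (5) follows from $|\mathcal K_+|\lesssim L$. ∎

## C Proof of the Lower Bound

Write $\mathcal R^*=\mathcal R^*(Q,1)$. Let $\widehat\tau=\widehat\sigma^{-1}$, so that $\widehat\tau(j)$ is the public partner of individual $j$.

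### C.1 Subsets and a Baseline Bound

**Lemma 7.** *Deleting public points, and the same number of individuals, does not increase $\mathcal R^*$.*

*Proof.* It suffices to delete one point $q_l$. Given a protocol for $Q$, the server simulates the missing individual with record $q_l$. If that individual is matched to $q_l$, discard the pair. Otherwise it is matched to some $q_i$, and a real record $r_j$ is matched to $q_l$. Replace these two pairs by $(q_i,r_j)$. By the triangle inequality, the cost does not increase. The optimum of the enlarged instance is at most that of the smaller one, so the excess does not increase either. ∎

**Lemma 8.** $\mathcal R^*\ge e^{-4}\Lambda$.

*Proof.* Let $x_l$ be the point nearest to $q_l$ in the closed unit ball about $o$, and put $c_{il}=\|q_i-x_l\|$. The optimum for $c$ is at most $\sum_ic_{ii}=\sum_i\|q_i-o\|-\Lambda$. Since $o$ is a geometric median, $\frac1n\sum_{i,l}c_{il}\ge\sum_i\|q_i-o\|$.

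Subtracting optimal dual variables of the assignment problem gives reduced costs $\bar c_{il}\ge0$. Their sum along any assignment equals its excess, and the preceding bounds give $\frac1n\sum_{i,l}\bar c_{il}\ge\Lambda$.

Take $r_j=x_{\pi(j)}$ for a uniformly random permutation $\pi$. Exchanging the records of $j$ and $j'$ preserves the law of $\pi$ and moves two records by at most $2$ each. Privacy therefore gives
$$\mathbb E\,\bar c_{\widehat\tau(j),\pi(j')}\le e^4\,\mathbb E\,\bar c_{\widehat\tau(j),\pi(j)}.$$
Average over $j'$ and sum over $j$. The left side becomes $\frac1n\sum_{i,l}\bar c_{il}$, and the right side becomes $e^4$ times the expected excess. ∎

### C.2 Hiding a Displacement Among Decoys

Let $(w_i)_{i\in G}$ be unit vectors with
$$\frac1{|G|}\sum_{i\in G}w_iw_i^\top\preceq\frac1k\,\mathrm{Id},\tag{9}$$
where $k$ is a positive integer. An *atom of size $s$* is a random vector $\xi w_I$, where $I$ is uniform on $G$ and $\xi$ is independent and uniform on $[-s,s]$.

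**Lemma 9.** *Let $\mu$ be a sum of $k-1$ independent atoms of size $s$, and let $g$ be another independent atom. For every $b\in\mathbb R^d$ and every randomizer $K$ that is private at rate one,*
$$\mathbb E\,\|K(b+\mu+g)-K(b+\mu)\|_1\le10s/\sqrt k,$$
*where $\|\cdot\|_1$ is the $L^1$ distance between the output laws given $\mu$ and $g$.*

*Proof.* Let $\nu$ be the law of $K(0)$. For $x\in\mathbb Q^d$, choose densities $f_x$ of $K(x)$ with respect to $\nu$, with $f_0=1$. Outside a single null set of outputs $y$, privacy makes $x\mapsto\log f_x(y)$ 1-Lipschitz on $\mathbb Q^d$. Extend it continuously to $\mathbb R^d$. The extension is a density of $K(x)$ for every $x$, because $\Pr[K(x)\in A]$ and $\int_Af_x\,d\nu$ are both continuous in $x$.

Write $X=b+\sum_{l=1}^k\xi_lw_{I_l}$, with $g$ the last summand. For fixed $y$ and fixed indices, $\log f_X(y)$ is Lipschitz in $(\xi_1,\dots,\xi_k)$ and hence differentiable almost everywhere. Differentiating along sign vectors shows that, wherever it is differentiable,
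$$\sum_{l=1}^k|\partial_{\xi_l}\log f_X(y)|\le\max_{\chi\in\{\pm1\}^k}\Big\|\sum_l\chi_lw_{I_l}\Big\|=\sup_{\|v\|\le1}\sum_l|\langle v,w_{I_l}\rangle|=:U.$$
By (9), $\mathbb E|\langle v,w_I\rangle|\le k^{-1/2}$ for $\|v\|\le1$. Symmetrization and the contraction principle for $t\mapsto|t|$ each cost a factor of two (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). With independent uniform signs $\chi_l$, they give
$$\mathbb EU\le\sqrt k+2\,\mathbb E\sup_{\|v\|\le1}\Big|\sum_l\chi_l|\langle v,w_{I_l}\rangle|\Big|\le\sqrt k+4\,\mathbb E\Big\|\sum_l\chi_lw_{I_l}\Big\|\le5\sqrt k.$$
The atoms are exchangeable and $\int f_X\,d\nu=1$. Thus
$$\mathbb E\int|\partial_{\xi_k}f_X|\,d\nu=\frac1k\,\mathbb E\int f_X\sum_l|\partial_{\xi_l}\log f_X|\,d\nu\le\frac5{\sqrt k}.$$
Finally, $|f_{b+\mu+g}-f_{b+\mu}|\le\int_{-s}^s|\partial_{\xi_k}f_X|\,d\xi_k$, and this integral is $2s$ times the average over $\xi_k$. Integrate against $\nu$ and take expectations. ∎

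### C.3 Hard Private Inputs

A *$k$-layout* is a finite family of *cells* $(G_t,b_t)$. The $G_t$ are disjoint subsets of $[n]$, the $b_t$ are points of $\mathbb R^d$, and every $i\in G_t$ satisfies
$$\|q_i-b_t\|\ge k,\qquad\|q_i-b_{t'}\|\ge\|q_i-b_t\|+k\quad(t'\ne t).\tag{10}$$
Shrinking or deleting cells preserves these conditions. In a given layout, the *direction* of $i\in G_t$ is $v_i=(q_i-b_t)/\|q_i-b_t\|$.

A nonempty family of unit vectors $(v_i)_{i\in G}$ is *$(k,\theta)$-spread* if $\theta\ge1/(2\sqrt k)$ and there is an orthogonal projection $P$ such that

- $\theta\le\|Pv_i\|\le4\theta$ for all $i\in G$, and
- the vectors $w_i=Pv_i/\|Pv_i\|$ satisfy (9).

In that case, for $i,l\in G$ and $I$ uniform on $G$,
$$\langle v_i,w_i\rangle\ge\theta,\qquad|\langle v_i,w_l\rangle|\le4\theta,\qquad\mathbb E|\langle v_i,w_I\rangle|\le4\theta/\sqrt k.\tag{11}$$

**Lemma 10.** *Let $k\ge14400$ be an integer. If the directions in each cell $(G_t,b_t)$ of a $k$-layout are $(k,\theta_t)$-spread, then*
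$$\mathcal R^*\gtrsim\sqrt{k/L}\,\sum_t\theta_t|G_t|.$$

*Proof.* By Lemma 7, we may delete the public points outside the cells, keeping the original value of $L$. Fix a protocol and put $s=10^{-4}\sqrt{k/L}$.

**The input.** Associate $|G_t|$ individuals with cell $t$, and use that cell's vectors $w_i$ to form atoms of size $s$. Draw one shift $\mu_t$ per cell, as a sum of $k-1$ atoms. Draw one further atom $g_j=\xi_jw_{I_j}$ per individual. All atoms are independent. Individual $j$ of cell $t$ holds
$$r_j=b_t+\mu_t+g_j.$$
We have $\mathbb E\|\mu_t\|^2\le ks^2$, so $\mathbb E\|\mu_t\|\le k/8$. The bounded-differences inequality gives
$$\Pr[\|\mu_t\|>k/4]\le e^{-k/(128s^2)}\le1/(2n).$$
Hence the event $\mathcal E$ that $\|\mu_t\|\le k/4$ for all $t$ has probability at least $1/2$. It depends only on the shifts.

**Linearizing the costs.** Assume $\mathcal E$. For $i\in G_t$, put
$$\phi_i=\|q_i-b_t-\mu_t\|\ge3k/4,\qquad\omega_i=\|q_i-b_t\|/\phi_i\in[4/5,4/3].$$
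Define the gain $B_{ij}=\omega_i\langle v_i,g_j\rangle$ if $i$ and $j$ belong to the same cell, and $B_{ij}=0$ otherwise. For $j$ in cell $t$, (11) gives $|B_{ij}|\le6s\theta_t$.

For $y\neq0$ and any $g$,
$$0\le\|y-g\|-\|y\|+\frac{\langle y,g\rangle}{\|y\|}\le\frac{\|g\|^2}{2\|y\|}.$$
Apply this with $y=q_i-b_t-\mu_t$. For $i$ and $j$ both in cell $t$, it gives
$$|C_{ij}-\phi_i+B_{ij}|\le\delta_j:=\frac{4|\langle\mu_t,g_j\rangle|+2s^2}{3k}.$$
If instead $j$ is in cell $t$ and $i\in G_{t'}$ with $t'\ne t$, then (10) gives
$$C_{ij}\ge\|q_i-b_{t'}\|+k-k/4-s\ge\phi_i.$$
So $C_{ij}\ge\phi_i-B_{ij}-\delta_j$ for all pairs. The terms $\phi_i$ have the same sum in every assignment. For any assignment $\tau$ that keeps every individual in its own cell, we conclude that on $\mathcal E$,
$$u(\widehat\sigma)-\mathrm{OPT}\ge\sum_jB_{\tau(j),j}-\sum_jB_{\widehat\tau(j),j}-2\sum_j\delta_j.\tag{12}$$

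**Gain of a good assignment.** Construct $\tau$ in cell $t$ one individual at a time. Give $j$ the index $I_j$ if it is free and $\xi_j>0$. Otherwise give $j$ the smallest free index of $G_t$.

Condition on the shifts and on the earlier individuals, and suppose that $N$ indices of $G_t$ are free. Since $\mathbb E\max\{\xi_j,0\}=s/4$, (11) shows that the expected gain of $j$ is at least
$$\frac N{|G_t|}\cdot\frac s4\cdot\frac45\theta_t-\frac{6s\theta_t}{\sqrt k}.$$
Summing over $N=1,\dots,|G_t|$ gives at least $s\theta_t|G_t|(1/10-6/\sqrt k)\ge s\theta_t|G_t|/20$. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_jB_{\tau(j),j}\Big]\ge\frac s{40}\sum_t\theta_t|G_t|.$$

**Gain of the protocol.** Fix $j$ in cell $t$. Consider the experiment in which its report alone is replaced by a draw from $K_j(b_t+\mu_t)$. There, $g_j$ has mean zero and is independent of the shifts and the output jointly. So $\mathbf 1_{\mathcal E}B_{\widehat\tau(j),j}$ has mean zero in that experiment. By Lemma 9, in the real experiment
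$$\mathbb E\big[\mathbf 1_{\mathcal E}B_{\widehat\tau(j),j}\big]\le6s\theta_t\cdot\frac{10s}{\sqrt k}\le0.006\,s\theta_t.$$

**Linearization error.** By (9), $\mathbb E\langle\mu_t,g_j\rangle^2\le s^2\,\mathbb E\|\mu_t\|^2/k\le s^4$. Since $\theta_t\ge1/(2\sqrt k)$,
$$2\,\mathbb E\delta_j\le4s^2/k\le0.0008\,s\theta_t.$$

The excess is nonnegative outside $\mathcal E$. By (12), its expectation is at least $(0.025-0.0068)\,s\sum_t\theta_t|G_t|$. ∎

### C.4 From Cells to Tangent Flats

**Lemma 11** (Flat or spread). *Let $1\le k\le n$ be an integer and let $(v_i)_{i\in G}$ be unit vectors. There is a subspace $W$ of dimension $O(kL^2)$ such that $\Phi=\sum_{i\in G}\operatorname{dist}(v_i,W)$ satisfies one of the following:*

1. *$\Phi\le2|G|/\sqrt k$;*
2. *$\Phi\le32L\theta|G'|$ for some $\theta$ and some $(k,\theta)$-spread subfamily $G'\subseteq G$.*

*Proof.* Start with $W=\{0\}$, and repeat the following step while (1) of the lemma fails.

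The indices with $\operatorname{dist}(v_i,W)>1/\sqrt k$ contribute at least $\Phi/2$, and they fall into at most $2L$ dyadic classes. Hence, for some $\alpha\ge1/\sqrt k$, the class
$$H=\{i\in G:\alpha<\operatorname{dist}(v_i,W)\le2\alpha\}$$
satisfies $\Phi\le8L\alpha|H|$.

The matrix $M=\sum_{i\in H}(P_{W^\perp}v_i)(P_{W^\perp}v_i)^\top$ has trace at most $4\alpha^2|H|$. Let $E\subseteq W^\perp$ be spanned by eigenvectors for its $32k$ largest positive eigenvalues, or for all positive eigenvalues if there are fewer. Let $P$ be the projection onto $(W+E)^\perp$. Then
$$\sum_{i\in H}(Pv_i)(Pv_i)^\top=PMP\preceq\frac{\alpha^2|H|}{8k}\,\mathrm{Id}.$$
Put $\theta=\alpha/2$ and $G'=\{i\in H:\|Pv_i\|\ge\theta\}$.

If $|G'|\ge|H|/2$, then the normalized vectors $Pv_i$, $i\in G'$, satisfy (9), because
$$\frac2{|H|}\cdot\frac4{\alpha^2}\cdot\frac{\alpha^2|H|}{8k}=\frac1k.$$
So $G'$ is $(k,\theta)$-spread and $\Phi\le32L\theta|G'|$, and we stop.

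Otherwise replace $W$ by $W+E$. This lowers $\Phi$ by at least $\alpha|H|/4\ge\Phi/(32L)$. Initially $\Phi=|G|$, so there are $O(L\log(2k))=O(L^2)$ such enlargements. ∎

**Lemma 12** (Covering by layouts). *For every $k\ge1$, there are $O(L^2)$ $k$-layouts with the following property. Each $a\in[n]$ has a list of cells, at most one from each layout, such that every $i\in[n]$ belongs to a listed cell $(G,b)$ with*
$$\|q_i-b\|\lesssim L\,(k+\|q_i-q_a\|).\tag{13}$$

*Proof.* Fix a unit vector $v$. Given a nonempty seed set $A\subseteq[n]$ and a sign $\chi\in\{\pm1\}$, define for each $c\in A$
$$X_c=\{i:\|q_i-q_{c'}\|\ge\|q_i-q_c\|+3k\ \text{ for all }c'\in A\setminus\{c\}\},$$
$$b_c=q_c+\chi kv,\qquad G_c=\{i\in X_c:\|q_i-b_c\|\ge k\}.$$
By the triangle inequality, the cells $(G_c,b_c)$ form a $k$-layout. The two choices of $b_c$ are $2k$ apart, so each $i\in X_c$ lies in $G_c$ for at least one sign. From each such layout, $a$ lists the cell of a seed nearest to $q_a$.

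For each integer $l$ with $1\le l\le\log_2(4n)$, draw $\lceil48L\rceil$ independent seed sets, including each index independently with probability $2^{-l}$. Use both signs for every nonempty set. This gives $O(L^2)$ layouts.

Fix $a$ and $i$, and put $\rho=\|q_i-q_a\|+2k$. Let $N_r$ be the number of indices $c$ with $\|q_c-q_a\|\le2r\rho$. Since $1\le N_r\le n$, some integer $0\le r\le\log_2n$ has $N_{r+1}\le2N_r$. Take $p=2^{-l}$ with $1/4<pN_{r+1}\le1/2$. With probability
$$N_rp(1-p)^{N_{r+1}-1}\ge1/16,$$
a seed set at this level has exactly one seed $c$ within $2(r+1)\rho$ of $q_a$, and that seed is within $2r\rho$.

In that case $c$ is the unique seed nearest to $q_a$. Every other seed $c'$ satisfies
$$\|q_i-q_{c'}\|-\|q_i-q_c\|\ge2\rho-2\|q_i-q_a\|=4k,$$
so $i\in X_c$. Moreover $\|q_i-b_c\|\le(2r+1)\rho$, which gives (13).

All the sets at this level fail with probability at most $e^{-3L}<n^{-2}$. A union bound over $(a,i)$ shows that a suitable family exists. ∎

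*Proof of Theorem 3.* By Lemma 8, it suffices to prove that, for each integer $1\le h\le n$,
$$\sqrt h\,\Gamma_h\lesssim L^5\Lambda+L^{13/2}\mathcal R^*.\tag{14}$$
Any flat $F_a$ containing both $q_a$ and $o$ satisfies
$$\frac{\operatorname{dist}(q_i,F_a)}{h+\|q_i-q_a\|}\le\min\{1,\|q_i-o\|\}.\tag{15}$$
In particular, $\Gamma_h\le\Lambda$.

Put $k=\lfloor h/(A_0L^4)\rfloor$, where $A_0$ is a sufficiently large absolute constant. If $k<14400$, then $\sqrt h\lesssim L^2$ and (14) follows. So assume $k\ge14400$, in which case $\sqrt{h/k}\lesssim L^2$.

Take the layouts of Lemma 12 and remove the near indices from their cells. Apply Lemma 11 to the directions in each cell $(G,b)$, obtaining a subspace $W_{G,b}$. A single layout now contains at most $\Lambda$ indices, and its spread subfamilies form a layout to which Lemma 10 applies. Hence each layout satisfies
$$\sum_{(G,b)}\ \sum_{i\in G}\operatorname{dist}(v_i,W_{G,b})\lesssim\frac{\Lambda+L^{3/2}\mathcal R^*}{\sqrt k}.\tag{16}$$

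Let $F_a$ be the affine hull of $q_a$, $o$, and the flats $b+W_{G,b}$ over all cells listed by $a$. Its dimension is $O(kL^4)$, which is at most $h$ by the choice of $A_0$. For a far index $i$, the listed cell in (13) gives
$$\operatorname{dist}(q_i,F_a)\le\|q_i-b\|\operatorname{dist}(v_i,W_{G,b})\lesssim L\,(h+\|q_i-q_a\|)\operatorname{dist}(v_i,W_{G,b}).$$
Thus the maximum over $a$ in the definition of $\Gamma_h$ is at most $O(L)$ times the sum of $\operatorname{dist}(v_i,W_{G,b})$ over all cells, in all layouts, that contain $i$.

Sum over the far indices using (16) for each of the $O(L^2)$ layouts, and use (15) for the near indices. This gives
$$\Gamma_h\lesssim\sum_{i\text{ near}}\frac{\|q_i-o\|}{h}+L^3\,\frac{\Lambda+L^{3/2}\mathcal R^*}{\sqrt k},$$
where for near indices we kept the denominator $h$, using $o\in F_a$. The first sum is at most $\Lambda/h$. Multiplying by $\sqrt h$ proves (14). ∎

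## D Proofs for the Explicit Bounds

*Proof of Corollary 4.* We may assume $m\ge1$, since otherwise every assignment is optimal.

(a) Put $b=\min\{m,\Delta\}$. Since $\operatorname{dist}(q_i,F_a)\le\|q_i-q_a\|$, we have $\sqrt k\,\Gamma_k\le n\min\{\sqrt k,\Delta/\sqrt k\}$. Also $\Gamma_k=0$ for $k\ge m$. Summing geometric series gives $\Sigma^{3/2}\lesssim n\sqrt b$. If $b\ge L$, then $L\Lambda\le n\sqrt{bL}$, and (5) proves the claim.

If $b<L$, it suffices to achieve excess $O(nb)$. When $b=\Delta$, any fixed assignment has excess at most $n\Delta$. When $b=m$, use the projected mechanism of Anonymous (2026, Theorem 4), which is a local protocol with expected excess at most $2n(m+1)$.

(b) Let $N=\lceil\log_2(2+\Delta)\rceil$ and $\theta=(AN/k)^{1/\kappa}$. We claim that $\Gamma_k\le2n\theta$. This is trivial if $\theta>1$.

Otherwise, for each $r\in\{2,4,\dots,2^N\}$, cover the public points within $r$ of $q_a$ by at most $A\theta^{-\kappa}=k/N$ balls of radius $\theta r$. Let $F_a$ be the affine hull of $q_a$ and all the centers, so that $\dim F_a\le k$. Each $q_i$ is covered at some radius $r\le2(1+\|q_i-q_a\|)$, which proves the claim.

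For $k\le m$, it follows that $\sqrt k\,\Gamma_k\le2n(AN)^{1/\kappa}m^{1/2-1/\kappa}$. This expression also bounds $\Lambda\le n$. Now apply Theorem 2. ∎

*Proof of Proposition 5.*

**Simplex.** The upper bound is Corollary 4(a). For the lower bound, put $k=\lfloor b/\sqrt2\rfloor$. If $k\ge14400$, the single cell $([n],0)$ is a $k$-layout. Its directions $e_i$ are $(k,1)$-spread with $P=\mathrm{Id}$, so Lemma 10 gives $\mathcal R^*\gtrsim n\sqrt{b/L}$.

Otherwise $b\lesssim1$. At most one public point is at distance less than $1/2$ from $o$, so $\Lambda\gtrsim n$, and Lemma 8 suffices.

**Path.** Here $\|q_i-q_l\|=h\sqrt{|i-l|}$, with $h=\Delta/\sqrt{n-1}$. The public points within $r$ of $q_a$ have indices in an interval of length $2r^2/h^2$. Divide it into $\lceil2\theta^{-2}\rceil\le3\theta^{-2}$ equal parts. The points in each part have diameter at most $\theta r$. Corollary 4(b) with $A=3$ and $\kappa=2$ gives the upper bound, since $\log(2+\Delta)\lesssim L$.

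For the lower bound, the $\lfloor n/2\rfloor$ disjoint pairs $(q_i,q_{i+\lceil n/2\rceil})$ are each at distance at least $1/\sqrt2$. Hence $\Lambda\gtrsim n$, and Lemma 8 applies. ∎

## E Related Work

### E.1 Private Matching

Anonymous (2026) is the closest work. We take from it the model, the use of a noisy distance to a selected public point, the reconstruction through squared distances, and the observation that Laplace noise is small in any fixed direction. That paper also bounds the effect of replacing $Q$ by a single low-dimensional proxy. Its negative examples concern particular mechanisms, whereas Theorem 3 concerns all local protocols.

Hu et al. (2026) determine the trusted-server rate using a worst-case public set. Sealfon (2016) and Imola et al. (2026) study minimum-weight matching when a trusted curator holds private edge weights.

### E.2 Geometry-Dependent Mechanisms

For linear queries, Hardt & Talwar (2010) and Nikolov et al. (2013) compete with the best mechanism for each workload by adding different amounts of noise in different subspaces. Our block decomposition follows that principle. Here the costs are nonlinear, the subspaces depend on a privately selected anchor, and the loss is that of the resulting assignment.

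Lemma 1 is an auxiliary tool. It is a Euclidean counterpart of the square-root rate that Fitzsimons (2026) proves for statistical queries under pure privacy, using likelihood envelopes. Our proof combines the classical perceptron covering argument with distance-to-set scores, as in inverse sensitivity mechanisms (Asi & Duchi, 2020).

### E.3 Tangent Approximations and Lower-Bound Techniques

Measuring a set by its normalized distance from flats goes back to Jones (1990). David et al. (2025) construct coarse tangent fields for doubling subsets of Hilbert space. The quantity (2) is in the same spirit, but it charges each point for its worst viewpoint and includes the privacy scale $k/\varepsilon$.

The seed sets in Lemma 12 come from metric embeddings and distance oracles (Bourgain, 1985; Thorup & Zwick, 2005; Das Sarma et al., 2010). We add a margin so that the cells remain separate after the private points are shifted. The repeated enlargement in Lemma 11 resembles adaptive subspace approximation (Deshpande & Varadarajan, 2007).

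Hiding a participant's important option among decoys is a standard idea in lower bounds for simultaneous communication, including for matching (Dobzinski et al., 2014). Lemma 9 adapts it to metric privacy, with a bound on the gradient of the log-likelihood in place of a bound on message length.
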